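# Universal Consistency of Constant-Width Transformers Trained by Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow Transformers are universal approximators, and their consistency has been studied for global minimizers of the empirical risk. We prove that stochastic gradient descent can learn with them. We take a Euclidean or hyperbolic Transformer of any fixed width, down to one head of size one and one ReLU unit per block. Its weights are initialized independently at random, and its output mixes the hidden states with one trainable scalar per layer. One pass of projected SGD on all weights is strongly universally consistent, on average over the iterates. Only a second moment of the response is needed, nothing is truncated, and the depth may far exceed the sample size. Lipschitz regression functions are learned at a polynomial rate, and an online guarantee holds for arbitrarily dependent data. The key is a property of the initialization. With high probability, every Lipschitz sequence-to-sequence map is close to a linear combination of the hidden states, and the same combination works for all weights in a large ball around the initial point.

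## 1 Introduction

Yun et al. [1] showed that Transformers with two heads of size one and four hidden units per block approximate continuous sequence-to-sequence maps, provided the depth may grow. The recent submission [2] asks for the statistical counterpart of this theorem, in Euclidean and hyperbolic geometry. It seeks *strong universal consistency* [3]: almost sure convergence to the Bayes risk for every distribution.

The estimator in [2] is a global minimizer of a nonconvex empirical risk. Such an analysis leaves open whether training finds a good network. The consistency theorems for gradient methods that we know let the width, or the number of parallel subnetworks, tend to infinity. That resource is absent here. A narrow block has a bounded number of neurons, and all blocks overwrite the same few coordinates.

We show that depth can take the place of width. At the usual residual scaling, the hidden state of a random network follows a path that is rough as a function of depth. Correlating its increments with the initial weights recovers derivatives along the attention and feed-forward maps. Iterating this recovers arbitrary interactions between tokens. Training adds a perturbation of finite energy, which can move the hidden states far but cannot erase the roughness.

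**Contributions.**

1. We prove strong universal consistency of SGD for Transformers of constant width, at every curvature, with a polynomial rate for Lipschitz regression functions (Theorem 1).
2. We prove a universal approximation theorem for *randomly initialized* narrow Transformers that holds uniformly over later changes of the weights (Theorem 2).
3. We obtain an online guarantee for dependent and adversarial data, a direction raised in [2] (Theorem 3).

The blocks are those of [2]. Our model differs at its two ends: the input embedding is fixed and bounded, and the output is a scalar mixture of the layers, as in [4].

## 2 Related Works

**Approximation and empirical risk minimization.** Approximation by hyperbolic networks is treated in [5], and consistency of empirical risk minimizers in [2, 6, 7]. Capacity bounds for softmax Transformers with real weights appear in [8]. These works do not analyze a training algorithm. We use none of the results of [2], whose capacity estimate counts the parameters of a fixed number of blocks although its class has unbounded depth.

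**Gradient methods.** Consistency is known for wide shallow networks [9] and for sums of many parallel networks [10]. Rates for gradient-trained combinations of many parallel Transformers are given in [11]. The convergence analysis of [12] sends both width and depth to infinity. Chizat [13] shows that deep residual networks with few hidden units per block can behave as if they were infinitely wide. Learning through features present at initialization goes back to [14, 15], and we follow that strategy. To our knowledge, consistency of a gradient method has not been proved for randomly initialized Transformers of constant width.

**Depth and roughness.** The residual scaling we use leads to diffusion limits [16]. Generic vector fields give universal interpolation when the controls can be chosen [17]. The closest idea is that of Gassiat and Suciu [18], who use a rough initial control to remove degeneracies of gradient flow in finite-dimensional control problems, with residual networks as motivation. The principle that a rough path determines its integrand underlies Norris's lemma and its pathwise versions [19, 20]. We need a discrete, linear and quantitative form of it, for ReLU networks and uniformly over inputs and trained weights. The telescoping in Lemma 5 follows the flow approach to path-by-path uniqueness [21].

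**Table 1: Notation.**

| Notation | Description |
|---|---|
| $d,\ L,\ t$ | embedding dimension, sequence length, sample size |
| $h,\ s,\ r$ | number of heads, head size, feed-forward width |
| $\ell,\ \varepsilon=\ell^{-1/2}$ | depth, residual scale |
| $\mathbb D_c^d$ | Poincaré ball of radius $1/\sqrt c$, equal to $\mathbb R^d$ for $c=0$ |
| $u^i$ | column (token) $i$ of $u\in\mathbb R^{d\times L}$ |
| $\lvert\cdot\rvert$ | Euclidean norm of a vector or array |
| $\lVert F\rVert_S$ | supremum of $\lvert F\rvert$ plus Lipschitz constant of $F$ on $S$ |

## 3 Extending the Framework to Trained Transformers

### 3.1 A Motivating Example

Take $c=0$, $d=1$ and two tokens. Over a fraction $\delta$ of the depth, the state moves by about $\sqrt\delta\,B(u)$, where $B$ is a random vector field determined by the initial weights. Suppose a function $\varphi(u)$ can be read linearly from nearby hidden states. Its increments then reveal its derivatives along many fields $B$. Linear combinations of these reveal its derivative along any neuron or head.

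Neurons turn the first token into any smooth function $\gamma_1(u^1)$. A uniform attention head turns this into $(u^1+u^2)\gamma_1'(u^1)$. Neurons acting on the second token then give $\gamma_2(u^2)\gamma_1'(u^1)$. Such products span a dense space. Appendix B makes this sketch rigorous.

### 3.2 Generalized Attention & Feed-Forward Networks

We write hyperbolic states in the coordinates $u=\log_0^c x$. Möbius addition becomes
$$u\boxplus v=\log_0^c(\exp_0^cu\oplus_c\exp_0^cv),$$
applied to each column. For $c=0$ this is ordinary addition. A block has weights $\vartheta$, consisting of $U_q^j,U_k^j,U_v^j\in\mathbb R^{s\times d}$ and $U_f^j\in\mathbb R^{d\times s}$ for $j\le h$, together with $U_1\in\mathbb R^{r\times d}$, $U_2\in\mathbb R^{d\times r}$, $b_1\in\mathbb R^r$ and $b_2\in\mathbb R^d$. With softmax acting on columns, put
$$\mathcal A_\vartheta(u)=\sum_{j=1}^hU_f^jU_v^ju\ \mathrm{softmax}\big((U_k^ju)^\top U_q^ju\big),\qquad \mathcal F_\vartheta(u)=U_2\,\mathrm{ReLU}(U_1u+b_1\mathbf 1^\top).$$
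The block maps $u$ to
$$G_\vartheta(u)=\big(\bar u\boxplus\varepsilon\mathcal F_\vartheta(\bar u)\big)\boxplus\varepsilon b_2\mathbf 1^\top,\qquad\text{where }\bar u=u\boxplus\varepsilon\mathcal A_\vartheta(u).$$

Let $\mathrm{LN}(v)=v/\sqrt{1+|v|^2}$, also applied to each column. An input $x\in(\mathbb D_c^d)^L$ is embedded, with its positions, as
$$\iota(x)^i=\mathrm{LN}(\log_0^cx^i)+5i\,e_1.$$
Thus $\iota(x)$ lies in the compact set $K=\{u:|u^i-5ie_1|\le1\text{ for all }i\}$. For hidden weights $\theta=(\theta_0,\dots,\theta_{\ell-1})$ and mixing weights $a\in\mathbb R^{\ell+1}$, define
$$u_0=\iota(x),\qquad u_{k+1}=G_{\theta_k}(u_k),\qquad f_{\theta,a}(x)=\varepsilon\sum_{k=0}^{\ell}a_k\,\mathrm{LN}(u_k).$$
The predicted sequence is $\exp_0^cf_{\theta,a}(x)$.

### 3.3 The Training Algorithm

Let $(X_\tau,Y_\tau)_{\tau\ge1}$ be pairs of sequences in $(\mathbb D_c^d)^L$, and write $Z_\tau=\log_0^cY_\tau$. For sample size $t$, choose a depth $\ell_t$ and a radius $\Lambda_t$. Draw the entries of $\theta^\circ$ independently and uniformly from $[-1,1]$. The initializations are independent of the data, and may be coupled in any way across $t$.

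Start from $\theta^{(1)}=\theta^\circ$ and $a^{(1)}=0$. With $\eta=t^{-1/2}$ and $\mathcal L_\tau=\frac12|f_{\theta,a}(X_\tau)-Z_\tau|^2$, set
$$a^{(\tau+1)}=a^{(\tau)}-\eta\nabla_a\mathcal L_\tau,\qquad \theta^{(\tau+1)}=\Pi\big(\theta^{(\tau)}-\eta\nabla_\theta\mathcal L_\tau\big).\tag{1}$$
Here $\Pi$ projects onto $\{|\theta-\theta^\circ|\le\Lambda_t\}$, and gradients are computed by backpropagation at the current iterate. We write $f_\tau=f_{\theta^{(\tau)},a^{(\tau)}}$ for $\tau\le t$, suppressing the dependence on $t$.

## 4 Theoretical Analysis

For $(X,Y)\sim\rho$ and $Z=\log_0^cY$, let
$$\mathcal E(f)=\mathbb E|f(X)-Z|^2,\qquad f_\rho(x)=\mathbb E[Z\mid X=x].$$
This is the tangent-space risk that [2] works with. It is the usual least-squares risk for $c=0$. For $c>0$ and $d\ge2$ it differs from the squared geodesic risk.

**Theorem 1 (Universal consistency).** *Fix $d,L,h,s,r\ge1$ and $c\ge0$. There is $\nu>0$ with the following property. Suppose that for all large $t$,*

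*(i) $t^{1/8}\le\ell_t\le\exp(t^\nu)$, and*

*(ii) $0\le\Lambda_t\le t^\nu$.*

*Then for i.i.d. data from any $\rho$ with $\mathbb E|Z|^2<\infty$,*
$$\frac1t\sum_{\tau=1}^t\mathcal E(f_\tau)-\mathcal E(f_\rho)\longrightarrow0\quad\text{almost surely.}$$
*If $X$ has compact support and $f_\rho$ is Lipschitz on it, the left side has expectation $O(t^{-2\nu})$.*

*Proof.* See Appendix B.4.

So all but $o(t)$ of the networks visited by SGD are asymptotically Bayes optimal. By convexity, the average of their outputs is a strongly universally consistent estimator.

**Feasibility of the conditions.** Neither condition involves $\rho$. One may take $\Lambda_t=\log t$ and any polynomial depth of at least $t^{1/8}$. Training costs $O(t\ell_t)$ elementary operations.

**Interpretation of the conditions.** Condition (i) allows far more parameters than observations. Condition (ii) does not confine the network to its linearization. For example, adding $\varepsilon\Lambda e_1$ to every bias $b_2$ moves $\theta$ by $\Lambda$ and inserts a total drift of $\Lambda e_1$ into the residual stream.

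The following approximation theorem is the main step.

**Theorem 2 (A readout that survives training).** *Fix $d,L,h,s,r\ge1$ and $c\ge0$. There is $\beta\ge1$ such that, for all large integers $n$ and all depths $n^\beta\le\ell\le e^n$, the following holds with probability at least $1-e^{-n}$ over $\theta^\circ$. For every $g:K\to\mathbb R^{d\times L}$ with $\|g\|_K\le1$, there is $a^*$ with $|a^*|\le n^\beta$ and*
$$\sup_{|\theta-\theta^\circ|\le n}\ \sup_x\ |f_{\theta,a^*}(x)-g(\iota(x))|\le\frac1n.$$

*Proof.* See Appendix B.1–B.3.

The vector $a^*$ is chosen before $\theta$. The mixing weights therefore face an online convex problem with one good comparator, however the hidden weights move within the ball. This part of the argument needs no independence.

**Theorem 3 (Arbitrary data).** *Assume (i) and (ii). Almost surely over the initializations, for every data sequence with $\limsup_t t^{-1}\sum_{\tau\le t}|Z_\tau|^2<\infty$ and every Lipschitz $g$ on $K$,*
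$$\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\Big(|f_\tau(X_\tau)-Z_\tau|^2-|g(\iota(X_\tau))-Z_\tau|^2\Big)\le0.$$
*In particular, for stationary ergodic data with marginal $\rho$ and $\mathbb E|Z|^2<\infty$,*
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t|f_\tau(X_\tau)-Z_\tau|^2\le\mathcal E(f_\rho)\quad\text{almost surely.}\tag{2}$$

*Proof.* See Appendix B.4.

**Remark (Other optimizers).** The proofs use only that $\theta^{(\tau)}$ is determined by the initialization and earlier data, and stays within $\Lambda_t$ of $\theta^\circ$. The update of $\theta$ may thus be replaced by projected Adam, or by unprojected SGD with gradients clipped to norm one and step $t^{\nu-1}$. If hidden updates stop at time $t/2$, the average of the later iterates is a single network, and it is strongly universally consistent.

## 5 Conclusion & Future Works

Transformers of constant width can learn every square-integrable regression function by SGD from an independent random initialization. Three limits of the result suggest further work. The exponent $\nu$ is small, and we make no claim of optimality. The proof shows that training the hidden weights preserves universality, but not that it improves the rate. Finally, the scalar mixture supplies the convexity we use, and our argument does not cover a network that outputs only its last layer.

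# Appendix

## A Fundamentals of Hyperbolic Residual Blocks

For $c>0$, the map $\exp_0^cv=\tanh(\sqrt c|v|)\,v/(\sqrt c|v|)$ is a smooth diffeomorphism from $\mathbb R^d$ onto $\mathbb D_c^d$, with inverse $\log_0^c$. For $c=0$ both maps are the identity. Möbius addition is
$$x\oplus_cv=\frac{(1+2c\langle x,v\rangle+c|v|^2)x+(1-c|x|^2)v}{1+2c\langle x,v\rangle+c^2|x|^2|v|^2}=x+(1-c|x|^2)v+O(|v|^2).$$
Hence $\boxplus$ is smooth on $\mathbb R^d\times\mathbb R^d$, and
$$u\boxplus\varepsilon v=u+\varepsilon J(u)v+\varepsilon^2S(\varepsilon,u,v)\tag{3}$$
with $S$ smooth. Here $J(u)=(1-c|x|^2)D\log_0^c(x)$, with $x=\exp_0^cu$, is invertible.

Write $x=(x_1,x')$ and define
$$y(u)=\Big(\int_0^{x_1}\frac{dz}{1-cz^2-c|x'|^2},\ x'\Big).$$
This map is smooth and injective with invertible derivative, so it is bi-Lipschitz on compact sets. By construction,
$$Dy(u)\,J(u)e_1=e_1.\tag{4}$$

The first-order part of a block is the vector field
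$$V_\vartheta(u)^i=J(u^i)\big(\mathcal A_\vartheta(u)^i+\mathcal F_\vartheta(u)^i+b_2\big).$$
Expectations in $\vartheta$ refer to the uniform law on the cube of weights with entries in $[-1,1]$. Since $U_f^j$, $U_2$ and $b_2$ are centered and independent of the other weights, $\mathbb EV_\vartheta=0$.

**Lemma 4.** *For every ball $\mathcal B\subset\mathbb R^{d\times L}$ there is $C$ such that, for $\varepsilon\le1$ and $\vartheta$ in the cube,*
$$\|V_\vartheta\|_{\mathcal B}\le C,\quad \|G_\vartheta-\mathrm{id}\|_{\mathcal B}\le C\varepsilon,\quad \|\mathbb EG_\vartheta-\mathrm{id}\|_{\mathcal B}\le C\varepsilon^2,\quad \sup_{\mathcal B}|G_\vartheta-\mathrm{id}-\varepsilon V_\vartheta|\le C\varepsilon^2.$$
*If $n\ge1$, $|\vartheta'-\vartheta|\le n$ and $\varepsilon n^2\le1$, then $\sup_{\mathcal B}|G_{\vartheta'}-G_\vartheta|\le C\varepsilon n^3|\vartheta'-\vartheta|$.*

*Proof.* By (3), each of the three residual steps of a block has the form $\mathrm{id}+\varepsilon v+\varepsilon^2w$. The maps $v,w$ are uniformly bounded and Lipschitz on balls, and $\mathbb Ev=0$. Composing the steps gives the first, second and fourth bounds. The steps have independent weights, so averaging over them from last to first gives the third.

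Now let the weights have size $O(n)$. On bounded sets, $\mathcal A_\vartheta$ and $\mathcal F_\vartheta$ are $O(n^2)$ and are $O(n^3)$-Lipschitz in $\vartheta$. Since $\varepsilon n^2\le1$, all arguments of $\boxplus$ stay in a fixed ball, where $\boxplus$ is Lipschitz. Changing the weights in one residual step at a time gives the last bound. ∎

## B Detailed Proofs of Theorems 1–3

Let $\Omega=\{u:|u^i-5ie_1|<2\text{ for all }i\}$. This is an open convex neighborhood of $K$ in which different positions occupy separated balls. Fix $R$ so that $\Omega$ lies in the centered ball $\mathcal B_R$.

Extend the initialization to an infinite i.i.d. sequence $\theta^\circ_0,\theta^\circ_1,\dots$, and write $G_k=G_{\theta_k^\circ}$ and $V_k=V_{\theta_k^\circ}$. An **$n$-path** is any sequence with
$$u_0\in\Omega,\qquad u_{k+1}=G_k(u_k)+\varepsilon\zeta_k,\qquad\sum_k|\zeta_k|^2\le n^2.$$
The perturbations $\zeta_k$ are arbitrary and may depend on the entire initialization.

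In B.1–B.3, $n$ is a large integer and $\ell\le e^n$. Constants $C$, exponents in $n^{O(1)}$, and thresholds on $n$ are independent of $n$, $\ell$, the path, and the frequencies used in B.3. An event holds **typically** if its probability is at least $1-e^{-n^2+Cn}$. An intersection of $e^{O(n)}$ such events, with a common $C$, holds typically. We write $[v]$ for a point of the lattice $\ell^{-3}\mathbb Z^{d\times L}$ nearest to $v$.

### B.1 Step 1: A Uniform Expansion over Short Depth Intervals

**Lemma 5.** *Let $m\ge1$, $\delta=m/\ell\le n^{-4}$, and $B=m^{-1/2}\sum_{k<m}V_k$. Typically, the following hold for every $n$-path, with $\kappa^2=\sum_{k<m}|\zeta_k|^2$:*

*(a) $\max_{k\le m}|u_k-u_0|\le Cn\sqrt\delta$;*

*(b) $|u_m-u_0-\sqrt\delta\,B(u_0)|\le C(n^2\delta+\kappa\sqrt\delta)$;*

*(c) $|B(v)|\le Cn$ and $|B(v)-B(v')|\le Cn(|v-v'|+\sqrt\delta)$ for all $v,v'\in\Omega$.*

*Proof.* Let $\tilde G_k(v)=[G_k(v)]$ and $\Phi_{j,k}=\tilde G_{k-1}\circ\dots\circ\tilde G_j$, with $\Phi_{j,j}=\mathrm{id}$. We use Lemma 4 on $\mathcal B_{R+2}$. We also use Azuma's maximal inequality in each coordinate: a martingale with at most $m$ increments, each bounded by $z$, stays within $Cn\sqrt m\,z$ of its start, except with probability $Ce^{-n^2}$. Note that $\varepsilon\sqrt m=\sqrt\delta$ and $n\sqrt\delta\le1/n$.

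Fix $j\le m$ and lattice points $v,v'\in\mathcal B_{R+1}$.

*Displacement.* Until it leaves $\mathcal B_{R+2}$, the process $\Phi_{j,k}v$ has martingale increments of size $C\varepsilon$. Its drift and rounding errors are at most $C\varepsilon^2$ per step. Azuma's inequality for the stopped process gives
$$|\Phi_{j,k}v-v|\le Cn\sqrt\delta\qquad(j\le k\le m).\tag{5}$$
The bound is less than one, so on this event the process is never stopped.

*Stability.* Put $q=|v-v'|+\sqrt{dL}\,m\ell^{-3}$. The second term bounds the total rounding error of two trajectories. Stop $\Phi_{j,k}v-\Phi_{j,k}v'$ when its norm exceeds $2q$ or either trajectory leaves $\mathcal B_{R+2}$. Its martingale increments are at most $C\varepsilon q$, and its drift is at most $C\varepsilon^2q$ per step. Its norm is therefore at most $q+Cq(n\sqrt\delta+\delta)<2q$. Together with (5), this shows that it is never stopped, and
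$$|\Phi_{j,k}v-\Phi_{j,k}v'|\le2|v-v'|+Cm\ell^{-3}.\tag{6}$$

*Expansion.* By Lemma 4,
$$\Phi_{0,m}v-v-\sqrt\delta\,B(v)=\varepsilon\sum_{k<m}\big(V_k(\Phi_{0,k}v)-V_k(v)\big)+O(\delta).$$
Stopped when (5) fails, the first term on the right is a martingale with increments at most $C\varepsilon n\sqrt\delta$. Hence
$$|\Phi_{0,m}v-v-\sqrt\delta\,B(v)|\le Cn^2\delta.\tag{7}$$
Azuma's inequality also gives $|B(v)|\le Cn$ and $|B(v)-B(v')|\le Cn|v-v'|$.

There are $\ell^{O(1)}\le e^{Cn}$ triples $(j,v,v')$, so typically all these estimates hold together. Since $B$ is always $C\sqrt m$-Lipschitz, rounding proves (c).

The rest is deterministic. Take an $n$-path, and suppose $[u_j]\in\mathcal B_{R+1/2}$ for all $j<k$, where $k\le m$. For these $j$, the lattice points $[u_{j+1}]$ and $\tilde G_j[u_j]$ lie in $\mathcal B_{R+1}$ and differ by at most $\varepsilon|\zeta_j|+C\ell^{-3}$. Apply (6) to each term of
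$$[u_k]-\Phi_{0,k}[u_0]=\sum_{j<k}\big(\Phi_{j+1,k}[u_{j+1}]-\Phi_{j+1,k}\tilde G_j[u_j]\big).$$
By Cauchy–Schwarz,
$$\big|[u_k]-\Phi_{0,k}[u_0]\big|\le2\kappa\sqrt\delta+Cm^2\ell^{-3}\le2\kappa\sqrt\delta+C\delta.\tag{8}$$
With (5) and $\kappa\le n$, this gives $[u_k]\in\mathcal B_{R+1/2}$. So (8) holds for all $k\le m$ by induction. Now (a) follows from (5) and (8), and (b) from (7) and (8). ∎

### B.2 Step 2: Reading Derivatives from Hidden States

Functions and fields below are complex-valued and may depend on $n$.

A field $W$ on $\Omega$ is **available** if for every $b$ there is a scalar function $\psi$ on the cube with $|\psi|\le n^{O_b(1)}$ and
$$\sup_\Omega\big|\mathbb E[\psi(\vartheta)V_\vartheta]-W\big|\le n^{-b}.$$

A function $\varphi:\Omega\to\mathbb C^{d\times L}$ is **readable** if for every compact $K'\subset\Omega$ and integer $b\ge4$ there is $\beta$ with the following property. For $n^\beta\le\ell\le e^n$, typically there are scalars $\alpha_k$, $0\le k\le\ell n^{-b}$, with $|\alpha_k|\le n^\beta$, such that every $n$-path starting in $K'$ satisfies
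$$\Big|\frac1\ell\sum_k\alpha_k\,\mathrm{LN}(u_k)-\varphi(u_0)\Big|\le n^{-b}.$$
The scalars may depend on the initialization, but not on the path.

**Lemma 6.** *The function $\mathrm{LN}$ is readable. If $\varphi$ is readable, $\|\varphi\|_{C^2(\Omega)}\le n^{O(1)}$, and $W$ is available, then $W\varphi:=D\varphi\cdot W$ is readable.*

*Proof.* For $\mathrm{LN}$, take $m=\lfloor\ell n^{-2b-4}\rfloor$ and $\alpha_k=\ell/m$ for $k<m$. By Lemma 5(a), the error is at most $Cn^{-b-1}$.

For the second claim, fix $K'$ and $b$, and a compact neighborhood $K''\subset\Omega$ of $K'$. Choose $\psi$ so that $W'=\mathbb E[\psi V_\vartheta]$ satisfies $|W'\varphi-W\varphi|\le n^{-b-1}$ on $\Omega$. Since $\mathbb EV_\vartheta=0$, we may assume $\mathbb E\psi=0$. Let $M\ge n^b$ be a fixed integer power of $n$ bounding $|\psi|$ and $\|\varphi\|_{C^2(\Omega)}$. For $\ell\ge M^{38}$, set
$$N=M^{12},\qquad m=\lfloor\ell M^{-38}\rfloor,\qquad\delta=m/\ell\in[\tfrac12M^{-38},M^{-38}].$$
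For $0\le j<N$, let $I_j=[jm,(j+1)m)$ and
$$B_j=m^{-1/2}\sum_{k\in I_j}V_k,\qquad\psi_j=m^{-1/2}\sum_{k\in I_j}\psi(\theta_k^\circ).$$

For fixed $v$, the products $\psi_jB_j(v)$ are i.i.d. with mean $W'(v)$. The factors $\psi_j/M$ and $B_j(v)$ have bounded sub-Gaussian norms, so their product has bounded sub-exponential norm. Since $N\ge n^2$, the inequalities of Hoeffding and Bernstein show that typically
$$\max_j|\psi_j|\le CnM,\qquad\Big|\frac1N\sum_{j<N}\psi_jB_j(v)-W'(v)\Big|\le\frac{CnM}{\sqrt N}\tag{9}$$
for all lattice points $v\in\Omega$. Typically, Lemma 5 also holds for the layers of every interval $I_j$.

Take any $n$-path starting in $K'$. Put $v_j=u_{jm}$, $v=[u_0]$ and $\kappa_j^2=\sum_{k\in I_j}|\zeta_k|^2$. By Lemma 5(a) and induction on $j$,
$$|v_j-v|\le CNn\sqrt\delta\le CM^{-6},$$
so all these points lie in $K''$. Taylor's formula and Lemma 5(a),(b) give
$$\frac{\varphi(v_{j+1})-\varphi(v_j)}{\sqrt\delta}=D\varphi(v_j)B_j(v_j)+O\big(M(\kappa_j+n^2\sqrt\delta)\big).$$
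By Lemma 5(c), replacing $v_j$ by $v$ on the right costs $O(Mn^2N\sqrt\delta)$.

Multiply by $\psi_j$ and average over $j$. The energy bound gives $N^{-1}\sum_j\kappa_j\le n/\sqrt N$. Also, $W'\varphi$ is $CM^2$-Lipschitz, so we may replace $v$ by $u_0$ at the end. Using (9), we obtain
$$\Big|\frac1N\sum_{j<N}\psi_j\frac{\varphi(v_{j+1})-\varphi(v_j)}{\sqrt\delta}-W'\varphi(u_0)\Big|\le CM^2\Big(\frac{n^2}{\sqrt N}+n^3N\sqrt\delta\Big)\le CM^{-2}.\tag{10}$$

The coefficients of $\varphi(v_0),\dots,\varphi(v_N)$ in (10) do not depend on the path. Their absolute values sum to at most $CnM/\sqrt\delta\le CM^{21}$. The path shifted by $jm$ is an $n$-path for the shifted layers, which have the same law as the original ones. So, for $\ell$ above a fixed power of $n$, typically each $\varphi(v_j)$ can be read with accuracy $M^{-23}$, by readability of $\varphi$ on $K''$.

Substitute these $N+1$ readouts in (10). The result approximates $W\varphi(u_0)$ within $CM^{-2}+n^{-b-1}\le n^{-b}$. Its coefficients are $n^{O(1)}$, and it uses only layers $k\le Nm+\ell M^{-23}\le\ell n^{-b}$. ∎

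### B.3 Step 3: Universal Approximation at Random Initialization

We use the following standard form of Fejér's theorem. Fix a cube and a period larger than its side. Let $\gamma$ be defined on a subset $S$ of the cube, with $\|\gamma\|_S\le H$. For each $Q\ge2$ there is a trigonometric polynomial of that period, with degree at most $Q$ in each variable and coefficients at most $CH$, that is within $CH(\log Q)/Q$ of $\gamma$ on $S$. To obtain it, extend $\gamma$ to a periodic Lipschitz function and take a Fejér mean.

**Lemma 7.** *The following fields are available:*

*(a) the field $T$ given by $T(u)^i=\big(\sum_j\langle e_1,u^j\rangle\big)J(u^i)e_1$;*

*(b) any field equal to $w(u^j)$ in one column $j$ and to zero in the others, where $w$ has supremum and Lipschitz constant $n^{O(1)}$.*

*Proof.* The map $\vartheta\mapsto V_\vartheta$ is Lipschitz from the cube into the bounded functions on $\Omega$. Suppose $\sum_j|\lambda_j|\le n^{O(1)}$, and let $Q_j$ be a subcube of side $n^{-b'}$ containing $\vartheta_j$. The function $\psi=\sum_j\lambda_j\mathbf 1_{Q_j}/\mathbb P(Q_j)$ is bounded by $n^{O_{b'}(1)}$. Moreover, $\mathbb E[\psi V_\vartheta]$ is within $Cn^{-b'}\sum_j|\lambda_j|$ of $\sum_j\lambda_jV_{\vartheta_j}$. It therefore suffices to approximate each field, to every accuracy $n^{-b}$, by such a combination.

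For (a), set the top-left entries of $U_f^1$ and $U_v^1$ to one and all other weights to zero. Attention is then uniform, and $V_\vartheta=T/L$.

For (b), let $\gamma=J^{-1}w$ on the ball of position $j$, and $\gamma=0$ on the other position balls. The balls are separated, so $\gamma$ has supremum and Lipschitz constant $n^{O(1)}$. The desired field has columns $J(u^i)\gamma(u^i)$.

Approximate $\gamma$ by Fejér's theorem with $Q=n^{O(1)}$. Each exponential depends on a single linear form. Interpolate it piecewise linearly in that form, with $n^{O(1)}$ equally spaced knots. This approximates $\gamma$ to the required accuracy by a combination of functions $v\mapsto e_q\,\mathrm{ReLU}(\langle z,v\rangle+z_0)$, $q\le d$, with total coefficient mass $n^{O(1)}$. By positive homogeneity we may take all entries of $(z,z_0)$ in $[-1,1]$. Applied to each column and multiplied by $J$, each such function is $V_\vartheta$ for a block with one active neuron. ∎

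**Lemma 8.** *There is $\beta_0\ge4$ such that, for $n^{\beta_0}\le\ell\le e^n$, typically the following holds. For every real $g$ with $\|g\|_K\le1$ there are real $\alpha_k$, $0\le k\le\ell n^{-4}$, with $|\alpha_k|\le n^{\beta_0}$, such that every $n$-path starting in $K$ satisfies*
$$\Big|\frac1\ell\sum_k\alpha_k\,\mathrm{LN}(u_k)-g(u_0)\Big|\le\frac1n.$$

*Proof.* Apply $y$ to each column, and choose a period $2\pi/\omega$ larger than the side of a cube containing $y(K)$. Fix an output entry $(q,i)$, and let $E_{qi}$ be the corresponding matrix unit. Consider frequencies
$$\xi\in\omega\mathbb Z^{d\times L}+\tfrac\omega2E_{1i},\qquad|\xi|\le Cn^2.$$
For a set $S$ of positions containing $i$, put
$$F_S(u)=\exp\Big(\mathrm i\sum_{j\in S}\langle\xi^j,y(u^j)\rangle\Big)E_{qi}.$$

We show that each $F_S$ is readable. First, $F_{\{i\}}=W\,\mathrm{LN}$, where $W$ is the field whose only nonzero column is the $i$-th, equal to
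$$\exp\big(\mathrm i\langle\xi^i,y(u^i)\rangle\big)\,D\mathrm{LN}(u^i)^{-1}e_q.$$
Next, (4) gives
$$TF_S=\mathrm i\lambda\Big(\sum_{j}\langle e_1,u^j\rangle\Big)F_S,\qquad\lambda=\sum_{j\in S}\langle e_1,\xi^j\rangle.$$
The half-integer shift ensures $|\lambda|\ge\omega/2$. For $j\notin S$, let $W_j$ be the field whose only nonzero column is the $j$-th, equal to
$$(\mathrm i\lambda)^{-1}\exp\big(\mathrm i\langle\xi^j,y(u^j)\rangle\big)e_1.$$
Since $F_S$ does not depend on $u^j$,
$$W_j(TF_S)=F_{S\cup\{j\}}.$$
All these fields are available by Lemma 7, and all these functions have $C^2$ norm $n^{O(1)}$. After $2L-1$ applications of Lemma 6, $F_{\{1,\dots,L\}}$ is readable, with constants uniform in $\xi$.

Now apply Fejér's theorem, with $Q=n^2$, to $g_{qi}(u)\exp(-\mathrm i\omega\langle e_1,y(u^i)\rangle/2)$ as a function of $y(u)$. Doing this for each $(q,i)$ shows that $g$ is within $C(\log n)/n^2$ of a combination of the functions $F_{\{1,\dots,L\}}$. The combination has bounded coefficients and uses a list of $O(n^{2dL})$ functions that does not depend on $g$. Typically, all of them can be read with accuracy $n^{-2dL-2}$. Combine their readouts and take real parts. ∎

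**Proof of Theorem 2.** Let $n'=n^5$ and $\beta=5\beta_0$. Apply Lemma 8 with $n'$ in place of $n$. Apply Lemma 5 with $n'$ and $m=\lfloor\ell/n'^4\rfloor$. For large $n$, both conclusions hold with probability at least $1-e^{-n}$. Given $g$, set $a_k^*=\varepsilon\alpha_k$ for $k\le m$ and $a_k^*=0$ otherwise. Then $|a^*|\le\max_k|\alpha_k|\le n^\beta$.

Fix $x$ and $\theta$ with $|\theta-\theta^\circ|\le n$. Follow the hidden states of this network until layer $m$ or their first exit from $\Omega$, and continue with the initial blocks $G_k$ afterwards. By Lemma 4, the perturbations of the resulting sequence satisfy $|\zeta_k|\le Cn^3|\theta_k-\theta_k^\circ|$ before the switch and vanish after it. So $\sum_k|\zeta_k|^2\le Cn^8\le n'^2$, and the sequence is an $n'$-path starting in $K$.

By Lemma 5(a), this path stays within $C/n'$ of $K$ through layer $m$. Hence no exit occurs, and it agrees with the true hidden states wherever $a^*$ is nonzero. Lemma 8 now gives the claim. ∎

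### B.4 Step 4: Analysis of Stochastic Gradient Descent

Take $\nu=1/(9\beta)$ and $n_t=\lceil t^\nu\rceil$. For large $t$, conditions (i) and (ii) give
$$n_t^\beta\le t^{1/8}\le\ell_t\le e^{n_t},\qquad\Lambda_t\le n_t.$$
Let $\mathcal G_t$ be the event of Theorem 2. By Borel–Cantelli, almost surely $\mathcal G_t$ holds for all large $t$.

We use the quadratic-loss argument of [22]. Define the linear map $\Psi_\tau a=f_{\theta^{(\tau)},a}(X_\tau)$. Each column of $\mathrm{LN}(u)$ has norm at most one, so $\|\Psi_\tau\|_{\mathrm{op}}^2\le2L$. For any $a^*$, put
$$w_\tau=\Psi_\tau a^{(\tau)}-Z_\tau,\qquad w_\tau^*=\Psi_\tau a^*-Z_\tau.$$
By (1) and the inequality $2\langle w,w-w^*\rangle\ge|w|^2-|w^*|^2$,
$$|a^{(\tau+1)}-a^*|^2\le|a^{(\tau)}-a^*|^2-\eta(1-2L\eta)|w_\tau|^2+\eta|w_\tau^*|^2.$$
Summing gives
$$(1-2L\eta)\sum_{\tau\le t}|f_\tau(X_\tau)-Z_\tau|^2\le\sum_{\tau\le t}|\Psi_\tau a^*-Z_\tau|^2+\frac{|a^*|^2}\eta.\tag{11}$$
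With $a^*=0$ and $2L\eta\le1$, the one-step inequality also gives
$$\max_{\tau\le t}\sup_x|f_\tau(x)|^2\le2L\max_{\tau\le t}|a^{(\tau)}|^2\le2L\eta\sum_{\tau\le t}|Z_\tau|^2.\tag{12}$$

**Proof of Theorem 3.** Let $H=\|g\|_K$. On $\mathcal G_t$ there is one vector $a^*$, with $|a^*|\le Ht^{1/8}$, such that
$$|\Psi_\tau a^*-g(\iota(X_\tau))|\le H/n_t\qquad\text{for all }\tau\le t.$$
Insert it in (11) and divide by $t$. The last term is at most $H^2t^{-1/4}$, and the averages of $|Z_\tau|^2$ are bounded. This proves the first assertion.

The map $\iota$ is a homeomorphism onto its image, and Lipschitz functions are dense in $L^2$ of every Borel probability measure on $K$. So there are Lipschitz $g_j$ with $\mathcal E(g_j\circ\iota)\to\mathcal E(f_\rho)$. Applying the ergodic theorem to each of them proves (2). ∎

**Proof of Theorem 1.** We convert online loss to risk, as in [23], allowing for unbounded responses. Fix an integer $M$. For the analysis only, let
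$$Z^M=Z\mathbf 1_{\{|Z|\le M\}},\qquad\Delta_M^2=\mathbb E|Z-Z^M|^2,\qquad\mathcal E^M(f)=\mathbb E|f(X)-Z^M|^2.$$
Put $\chi_\tau=\min\{|f_\tau(X_\tau)-Z_\tau^M|^2,\ t^{3/4}\}$. Let $\bar\chi_\tau$ be its conditional mean given the initialization and the earlier data. For $\lambda>0$, convexity gives
$$\mathbb E\big[e^{-\lambda\chi_\tau/t^{3/4}}\mid\text{past}\big]\le\exp\big(-(1-e^{-\lambda})\bar\chi_\tau/t^{3/4}\big).$$
By Markov's inequality for the resulting supermartingale, with probability at least $1-t^{-2}$,
$$(1-e^{-\lambda})\sum_{\tau\le t}\bar\chi_\tau\le\lambda\sum_{\tau\le t}\chi_\tau+2t^{3/4}\log t.\tag{13}$$

By (12) and the strong law, $\max_\tau\sup_x|f_\tau(x)|^2=O(\sqrt t)$ almost surely. For large $t$, the cap $t^{3/4}$ is therefore inactive for every possible observation, and $\bar\chi_\tau=\mathcal E^M(f_\tau)$. Apply Borel–Cantelli to (13) and let $\lambda\downarrow0$ along a sequence. Almost surely,
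$$\limsup_t\frac1t\sum_{\tau\le t}\mathcal E^M(f_\tau)\le\limsup_t\frac1t\sum_{\tau\le t}|f_\tau(X_\tau)-Z_\tau^M|^2.$$
Minkowski's inequality on both sides, the strong law and (2) give
$$\limsup_t\Big(\frac1t\sum_{\tau\le t}\mathcal E(f_\tau)\Big)^{1/2}\le\mathcal E(f_\rho)^{1/2}+2\Delta_M.$$
Let $M\to\infty$. Since $\mathcal E(f_\tau)\ge\mathcal E(f_\rho)$, strong consistency follows.

For the rate, $\iota$ is bi-Lipschitz on the compact support of $X$. So $f_\rho=g\circ\iota$ there, for some Lipschitz $g$ on $K$. Condition on an initialization in $\mathcal G_t$, and take $H$ and $a^*$ as above. Since $\theta^{(\tau)}$ is independent of the $\tau$-th observation,
$$\mathbb E|\Psi_\tau a^*-Z_\tau|^2\le\mathcal E(f_\rho)+H^2/n_t^2.$$
For initializations outside $\mathcal G_t$, use $a^*=0$. Taking expectations in (11) yields
$$\mathbb E\,\frac1t\sum_{\tau\le t}\mathcal E(f_\tau)\le\frac{\mathcal E(f_\rho)+H^2(n_t^{-2}+t^{-1/4})+e^{-n_t}\mathbb E|Z|^2}{1-2Lt^{-1/2}}=\mathcal E(f_\rho)+O(t^{-2\nu}).\qquad∎$$
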